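# $L_1/L_2$ Poissonian Restoration of High-Contrast Piecewise Constant Images: Near-Optimal Rates and a Gap to Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove statistical error bounds for Poissonian image restoration by box-constrained $L_1/L_2$ minimization on the gradient. The image has $N$ pixels, the photon budget is $M$, and the blur is nonnegative with bounded support. We assume that the jumps and the nonzero intensities are bounded below, that the weighted mean jump exceeds half the width of the box, and that each constant run of pixels receives a polylogarithmic exposure. For two-valued images and a weight in an explicit interval, every global minimizer has mean squared error $O(K\ln^4N/M)$ with high probability. In dim light, $K$ counts the nearly square rectangles on which the image is constant, and the blur may be singular. In bright light and with a stably invertible blur, $K$ can stay bounded even for irregular edges. On one such family of denoising problems, every convex regularizer fixed in advance has a worst-case error that is larger by a factor of order $\sqrt N/\ln^4N$. For images with more gray values and at least unit exposure, the same rates hold if the ratio is squared or suitably constrained. We also show that the contrast condition and this modification cannot be dropped.

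**Keywords** Image restoration · $L_1/L_2$ minimization · Poisson noise · Minimax rate · Nonconvex regularization

**Mathematics Subject Classification** 62G05 · 90C26 · 94A08

## 1 Introduction

In microscopy, astronomy and nuclear medicine, each recorded photon costs time or radiation dose. The data are blurred counts with Poisson statistics, and a restoration method should be judged by the accuracy it obtains from a given number of photons. Variational methods combine the Poisson log-likelihood with a regularizer. The classical choice is total variation (TV) [1], which is convex but loses contrast.

The ratio of the $L_1$ and $L_2$ norms of the gradient is a scale-invariant alternative [2–4]. Chowdhury, Wang and Lou [5] combined it with the Poisson likelihood and a box constraint. They proved subsequential convergence of a splitting algorithm and observed clear gains on piecewise constant images, especially as the light decreases. Convergence to a stationary point does not say how close that point is to the true image. To our knowledge, no statistical error bound is known for this model, nor any proof that its nonconvexity yields a better rate. Restricted isometry guarantees for nonconvex gradient penalties, such as [6], concern a different type of measurement.

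More is known for Gaussian denoising. The bounds for gradient-sparse images in [7] (TV) and [8] ($L_0$ penalty) grow with the total length of the edges. If the image is constant on $k$ nearly square rectangles, TV improves to the rate $N^{-3/4}$ for fixed $k$ [9]. Zhang [10] recently showed that its sharp rate is $(k/N)^{3/4}$ up to logarithms. The oracle rate $k/N$ is attained, up to a logarithm, by decision trees that search over rectangular partitions [11]; see [12] for partition methods with Poisson data.

We show that the $L_1/L_2$ model reaches oracle rates, although it involves only differences of neighboring pixels. The upper bounds assume a local nonnegative blur, a weighted mean jump above half the box, and the nondegeneracy and exposure conditions stated in the abstract.

- **Dim light.** For two-valued images and a suitable weight, all global minimizers have error $O(k\ln^4N/M)$. The blur may be singular or spatially varying. For a fixed block image, $M\gtrsim\sqrt N\ln^4N$ suffices, so almost all pixels may record nothing (Theorem 1).
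- **Bright light.** For a stably invertible blur, $k$ is replaced by a quantity $\nu$ that is $O(\ln N)$ for images made of convex shapes. On a family with $\nu=O(1)$, every convex regularizer fixed in advance loses a factor $\sqrt N/\ln^4N$ in the worst case (Theorem 2).
- **Several gray values.** With at least unit exposure, the same rates hold for the squared ratio, and for the original objective among images of moderate ratio. Unrestricted global minimizers fail to attain them on generic block images (Theorem 3).

The proof bounds the squared ratio below by a concave penalty whose curvature is set by the true image. This penalty is the parabola of the minimax concave penalty [13], continued past its vertex. That concave potentials favor sharp edges is classical [14]. The main difficulty is that exponentially many staircase deformations of the edges leave the ratio unchanged. Such staircases also occur in the errors of TV [10]. We control the noise on them by the classical device of pushing a set along rows and columns.

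Section 2 introduces the model. Section 3 analyzes the regularizer, and Sect. 4 proves the error bounds. Section 5 contains the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

Images live on the periodic $n\times n$ grid, and $N=n^2$. A *line* is a row or a column, and a *link* is a pair of adjacent pixels in a line. The vector $Du$ lists the differences of $u$ across all links. An image is *feasible* if it lies in $[0,P]^N$.

Given a true image $u^*$, a blur $A$ and an exposure $\tau>0$, we observe independent counts
$$f_i\sim\mathrm{Poisson}(\tau\mu_i),\qquad \mu=Au^*.$$
The photon budget is $M=\tau N$, and $\mathrm{MSE}(u)=\|u-u^*\|_2^2/N$. We study
$$\min_{u\in[0,P]^N}E_\beta(u):=R(u)+\beta F(u),\qquad R(u)=\frac{\|Du\|_1}{\|Du\|_2},\quad F(u)=\tau\langle\mathbf 1,Au\rangle-\langle f,\ln Au\rangle. \tag{1}$$
Here $0\ln0=0$, and $R=0$ on constant images, so that minimizers exist. In the variable $\tau u$, this is the model of [5] with peak value $\tau P$.

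A *jump* is a link across which $u^*$ changes. In a line that has jumps, a *run* is a maximal segment on which $u^*$ is constant. We use four parameters:

- $s$ is the number of jumps, which is also the number of runs.
- $L$ is the length of the shortest run, so that $s\le 2N/L$.
- $k$ is the least size of a partition of $\{1,\dots,n\}^2$ into rectangles of aspect ratio at most $2$ on which $u^*$ is constant.
- $\nu=1+\sum_{\text{runs }I}1/|I|$.

Writing $1/|I|=\sum_{p\in I}|I|^{-2}$ and summing over each rectangle gives $\nu\le1+4k$.

A *block image* samples a fixed nonconstant function on the unit square that is constant on the cells of a finite axis-parallel grid. It has $k=O(1)$ and $L\asymp s\asymp n$. If the image is instead formed by finitely many fixed convex bodies in the open square with disjoint boundaries, then $\nu=O(\ln n)$. Indeed, the chord $j$ lines away from an extreme point of a body has length $\gtrsim j$, and all other runs have length $\gtrsim n$.

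For a finite sequence $v$, let $\omega(v)$ be the sum of its absolute increments with the largest one omitted. A $1$-Lipschitz map does not increase $\omega$. For a function $g$ on a rectangle $Q$, let $\mathrm{TV}_Q(g)$ be the sum of its absolute increments along the rows and columns of $Q$, and let $\Omega_Q(g)$ be the sum of $\omega(g)$ over these rows and columns. For $S\subset Q$, put $V_Q(S)=\Omega_Q(\mathbf 1_S)$. A row or column in which $\mathbf 1_S$ changes $j$ times contributes $(j-1)_+$ to $V_Q(S)$. The range of a sequence is at least its largest increment, so the coarea formula gives
$$\int V_Q(\{g>z\})\,dz\le\Omega_Q(g). \tag{2}$$

## 3 Analysis of the Regularizer

Fix $h\in(0,1]$, $\eta>0$ and an integer $\rho\ge1$. Let $W_i$ be the $(2\rho+1)\times(2\rho+1)$ window centered at pixel $i$. We assume the following.

- **(A1)** $A$ has nonnegative entries, $A\mathbf 1=\mathbf 1$, $A_{ip}=0$ for $p\notin W_i$, and every column sum is at least $h$.
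- **(A2)** $u^*$ is feasible and nonconstant. Every jump has size at least $h$, and every nonzero entry of $\mu$ is at least $h$.
- **(A3)** $\|Du^*\|_2^2\ge(\tfrac12+\eta)P\,\|Du^*\|_1$.

Assumption (A1) covers denoising, pixel binning, and convolution with any normalized nonnegative kernel of fixed size, including the Gaussian kernel in [5]. Assumption (A2) permits a black background. For a two-valued image, (A3) says that the contrast exceeds half the box. In Sects. 3 and 4, constants, including those hidden in $\lesssim$, depend only on $P,h,\eta,\rho$.

Set
$$t=\frac{\|Du^*\|_1}{2\|Du^*\|_2^2},\qquad \psi(d)=|d|-td^2,\qquad \Phi(u)=\|Du\|_1-t\|Du\|_2^2 .$$
Then $\frac12\le tP\le(1+2\eta)^{-1}$ and $hs/P\le R(u^*)^2\le s$. Expanding $(\|Du\|_1-2t\|Du\|_2^2)^2\ge0$ gives, for feasible $u$,
$$R(u)^2\ge4t\,\Phi(u)\ge0,\qquad R(u^*)^2=4t\,\Phi(u^*). \tag{3}$$

The first lemma says that a transition of nearly minimal cost is essentially a single step.

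**Lemma 1** *Let $v_0,\dots,v_m\in[0,P]$ have increments $d_j$. Put $T=\sum|d_j|$, $d=|v_m-v_0|$ and $x=\sum\psi(d_j)-\psi(d)$. Then $x\ge(1-tP)(T-d)\ge0$. If $d\ge h/2$, then $\omega(v)\lesssim x$.*

*Proof* Write $\psi(z)=(1-tP)|z|+t\psi_0(z)$, where $\psi_0(z)=|z|(P-|z|)$. Take three points of $[0,P]$ with consecutive gaps $a,b$, and put $c=P-a-b$. The values of $\psi_0$ on their differences are $a(b+c)$, $b(a+c)$ and $c(a+b)$, which satisfy the triangle inequalities. Hence $\sum\psi_0(d_j)\ge\psi_0(d)$, proving the first claim.

Next, $x=T-d+t(d^2-\sum d_j^2)$, so
$$T\omega(v)\le T^2-\sum d_j^2\le 2T(T-d)+x/t.$$
Divide by $T\ge h/2$ and use the first claim. $\square$

For the rest of this section, fix a feasible $u$ and write $e=u-u^*$ and $r=\|e\|_2$. Mark one pixel of each run uniformly at random, and let $\mathbb E$ denote the average over the marks. A line with jumps is cut by its marks into *arcs*. An arc $\gamma$ leads from a mark $p$ to the next mark $q$ and contains exactly one jump, of signed size $d_\gamma$. Let $x_\gamma,\omega_\gamma$ be the quantities of Lemma 1 for $u$ along $\gamma$, and put $m_\gamma=|e_p|+|e_q|$.

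A line without jumps counts as one *closed* arc. For it, $x_\gamma$ is the sum of $\psi$ over its links, $\omega_\gamma$ is the full variation of $u$ along it, and $m_\gamma=0$. Define
$$X=\mathbb E\sum_\gamma x_\gamma\ge0,\qquad Z=X+r^2/L .$$

Each mark ends two arcs, and each pixel lies in at most two runs. With the Cauchy–Schwarz inequality, this gives
$$\mathbb E\sum m_\gamma^2\le 8r^2/L,\qquad \mathbb E\sum m_\gamma\le\sqrt{8\nu}\,r. \tag{4}$$
We also have $\omega_\gamma\lesssim x_\gamma+m_\gamma^2$. For a closed arc, use $\psi(z)\ge(1-tP)|z|$. For any other arc, use the second part of Lemma 1 if $m_\gamma\le h/2$, and use $T\le Cx_\gamma+P$ otherwise. Therefore
$$\mathbb E\sum(\omega_\gamma+m_\gamma^2)\lesssim Z. \tag{5}$$

**Lemma 2** (growth of the penalty) *Let $\kappa=0$ if $u^*$ takes two values, and $\kappa=1$ otherwise. Then*
$$\Phi(u)-\Phi(u^*)\ge X-C\kappa\sqrt\nu\,r-Cr^2/L .$$

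*Proof* We have $\Phi(u)=\sum x_\gamma+\sum\psi(d_\gamma+e_q-e_p)$ and $\Phi(u^*)=\sum\psi(d_\gamma)$, where closed arcs enter only the first sum. Moreover,
$$\psi(d_\gamma+z)\ge\psi(d_\gamma)+\psi'(d_\gamma)z-tz^2 .$$
Here $|\psi'(d_\gamma)|=\big|1-2t|d_\gamma|\big|\le\kappa$, because $2t|d_\gamma|=1$ for a two-valued image and $0<2t|d_\gamma|<2$ in general. Average and apply (4). $\square$

On a nonclosed arc, call the jump and one link carrying the largest increment of $u$ *special*. These two links may coincide. A closed arc has no special links. The variation of $e$ over the nonspecial links of an arc is at most $\omega_\gamma$.

On a nonclosed arc, $u$ is within $\omega_\gamma$ of $u_p$ before its largest increment, and within $\omega_\gamma$ of $u_q$ after it. Hence
$$|e-e^\gamma|\le\omega_\gamma+m_\gamma\quad\text{on }\gamma, \tag{6}$$
where $e^\gamma$ equals one constant $\pm d_\gamma$ between the special links and vanishes elsewhere.

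Take a partition that defines $k$, and split every side longer than one pixel into two nearly equal halves. The resulting partition $\mathcal Q$ has at most $4k$ rectangles, each of aspect ratio at most $3$.

**Lemma 3** (structure of the error) *Let $G$ have Lipschitz constant $\lesssim1$, with $G(0)=0$ and $G(z)=0$ for $|z|\ge h$. Then*
$$\|DG(e)\|_1\lesssim Z+\sqrt\nu\,r,\qquad \sum_{Q\in\mathcal Q}\mathrm{TV}_Q(G(e))\lesssim Z+r^2/\sqrt L. \tag{7}$$
*If $L\ge2$, then also*
$$\sum_{Q\in\mathcal Q}\Omega_Q(e)\lesssim Z. \tag{8}$$

*Proof* Since $G(e^\gamma)=0$, (6) shows that a special link contributes $\lesssim\omega_\gamma+m_\gamma$ to the variation of $G(e)$. The other links of $\gamma$ contribute $\lesssim\omega_\gamma$ in total. The first bound follows from (4) and (5).

The second sum contains no jumps. Thus the term $m_\gamma$ occurs only when the two special links differ. In that case (6) gives $h\le\|e\|_{2,\gamma}+\omega_\gamma+m_\gamma$. Since $m_\gamma\le2P$, it follows that
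$$m_\gamma\lesssim m_\gamma\|e\|_{2,\gamma}+\omega_\gamma+m_\gamma^2 .$$
Each pixel lies in at most four arcs, so (4) and Cauchy–Schwarz give $\mathbb E\sum m_\gamma\|e\|_{2,\gamma}\lesssim r^2/\sqrt L$. This proves (7).

A row or column of $Q\in\mathcal Q$ either lies in a closed arc or occupies at most $\lceil|I|/2\rceil\le2|I|/3$ pixels of a run $I$. It therefore lies in a single arc with probability at least $1/3$. Along it, $e$ and $u$ have the same increments. The values of $\omega(u)$ on disjoint segments of $\gamma$ sum to at most $\omega_\gamma$. Hence $\sum_Q\Omega_Q(e)\le3\,\mathbb E\sum\omega_\gamma$. $\square$

A nonnegative blur can hide errors only where both signs occur in one window. Write $e^\pm$ for the positive and negative parts of $e$, and put $o_i=\min\{\max_{W_i}e^+,\max_{W_i}e^-\}$.

**Lemma 4** (cancellation) *If $L\ge4\rho+2$, then $\sum_io_i^2\lesssim Z+k$.*

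*Proof* We first sum over pairs $p,q$ in a common line at distance at most $2\rho$, and claim that
$$\sum\min\{e_p^+,e_q^-\}^2\lesssim Z. \tag{9}$$
The segment from $p$ to $q$ lies in one arc with probability at least $1/2$. Within an arc, the pairs that enclose no special link contribute $\lesssim\omega_\gamma$, since each term is at most $P|e_p-e_q|$. There are $O(1)$ other pairs. As $e^\gamma$ has only one sign, (6) bounds each of their terms by $\min\{P,\omega_\gamma+m_\gamma\}^2\lesssim\omega_\gamma+m_\gamma^2$. Now (5) gives (9).

Write $o_i^2=\int_0^P2z\,\mathbf 1[o_i>z]\,dz$. Fix $z$ and put $S=\{|e|>z\}$. If $o_i>z$, there are $p,q\in W_i$ with $e_p>z$ and $e_q<-z$. Windows that have such a pair in a common line contribute $\lesssim Z$ after integration, by (9). In every other window with $o_i>z$, the remaining two corners of the rectangle spanned by $p,q$ lie outside $S$. Call such a window *twisted*. We count twisted windows in three cases, noting that a link belongs to $O(1)$ windows.

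1. The window contains a corner pixel of some $Q\in\mathcal Q$. There are $\lesssim k$ such windows.

2. The window lies in one $Q$. In the rows of $p$ and $q$, the function $\mathbf 1_S$ changes in opposite directions. If both rows of $Q$ have exactly one change, their first values differ, so the first column of $Q$ changes between them. Hence the window contains either a change in a row with several changes, or the only change in a row within distance $2\rho$ of a change in the first column. There are $\lesssim1+V_Q(S\cap Q)$ such links.

3. Neither of the above holds. Every rectangle that meets the window then spans it in some direction. By disjointness this direction is the same for all of them, say vertical, and each has a vertical side in the window. So the window contains a change of $\mathbf 1_S$ along a column of some $Q$ within distance $2\rho$ of a vertical side. Again each $Q$ has $\lesssim1+V_Q(S\cap Q)$ such links.

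Integrate in $z$, and apply (2) to $|e|$ and then (8). $\square$

## 4 Error Analysis

Write $\zeta(S)=\sum_{p\in S}\zeta_p$. Call a field $\zeta$ *regular* if, for every pixel $p$ and every rectangle $Q\subset\{1,\dots,n\}^2$,
$$\zeta_p\ge-C\tau,\qquad |\zeta(Q)|\le C\big(\sqrt{\tau|Q|\ln n}+\ln n\big). \tag{10}$$
We need three fields:
$$\xi=f-\tau\mu,\qquad \zeta'=A^T(\xi/\mu),\qquad \zeta''_p=\sum_iA_{ip}^2\xi_i,$$
where $\xi_i/\mu_i=0$ if $\mu_i=0$. For each of them, the sum over $Q$ has the form $\sum a_i\xi_i$ with bounded weights, of which $\lesssim|Q|$ are nonzero. Bernstein's inequality for Poisson variables states that, with $v=\tau\sum a_i^2\mu_i$,
$$\mathbb P\Big(\big|\textstyle\sum a_i\xi_i\big|>\sqrt{2vy}+\|a\|_\infty y/3\Big)\le2e^{-y}.$$
Take $y=8\ln n$ and a union bound over at most $n^4$ rectangles. With probability at least $1-1/N$, all three fields are regular. The rest of this section is deterministic on that event.

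**Lemma 5** (noise on a set) *Let $\zeta$ be regular, $\varepsilon\in(0,1)$, and $S$ a subset of a rectangle $Q$. Then*
$$|\zeta(S)|\le\varepsilon\tau|S|+C_\varepsilon\ln^2n\,(1+V_Q(S)).$$

*Proof* Put $V=V_Q(S)$. A *staircase* is a subset of a rectangle that is closed under steps toward a chosen corner. Segments are staircases.

Cut $Q$ into at most $V+3$ horizontal slabs at the changes of $\mathbf 1_S$ in its first and last columns. All rows of a slab have the same end values. Orient them so that the first value is at least the last. Cut each slab vertically at the changes in its top and bottom rows, and orient the columns of each piece by the same rule. There are $O(1+V)$ pieces. A sequence with $j$ changes, so oriented, has at most $\lfloor j/2\rfloor\le(j-1)_+$ ascents from $0$ to $1$. Since $\lfloor j/2\rfloor$ is superadditive, the pieces contain at most $V$ ascents altogether.

In each piece, push the points of every row to the start of that row. A row without ascents is unchanged. A row with $a\ge1$ ascents changes by a signed sum of at most $3a$ segments. For consecutive rows $S_y,S_{y+1}$, viewed as sets of column indices, the number of vertical ascents becomes
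$$(|S_{y+1}|-|S_y|)_+\le|S_{y+1}\setminus S_y|,$$
so it does not grow. Push the columns in the same way. The result is a staircase in each piece. Thus $\mathbf 1_S$ is a signed sum of $O(1+V)$ indicators of staircases, of total area at most $5|S|$.

Let $Y$ be a staircase. Round its nonzero row lengths down and up along the powers of $1+\varepsilon$, within its rectangle. This gives $Y_-\subset Y\subset Y_+$ with $|Y_+\setminus Y_-|\le\varepsilon|Y|$, where each of $Y_\pm$ is a disjoint union of $O(\varepsilon^{-1}\ln n)$ rectangles. The first part of (10) gives
$$\zeta(Y_-)-C\varepsilon\tau|Y|\le\zeta(Y)\le\zeta(Y_+)+C\varepsilon\tau|Y|.$$
The second part bounds $|\zeta(Q')|$ by $\varepsilon\tau|Q'|+C_\varepsilon\ln n$ for every rectangle $Q'$. Hence $|\zeta(Y)|\le C\varepsilon\tau|Y|+C_\varepsilon\ln^2n$. Sum over the staircases and rescale $\varepsilon$. $\square$

The next lemma is a Poisson counterpart of the noise bounds for TV in [7, 9]. Its dyadic part is standard. Its last step preserves the factor $\sqrt\tau$ when $\tau<1$.

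**Lemma 6** (noise on a function) *Let $\zeta$ be regular, let $Q$ have aspect ratio at most $3$, and let $|g|\lesssim1$ on $Q$. Then*
$$\Big|\sum_Q\zeta g\Big|\le\varepsilon\tau\|g\|_{2,Q}^2+C_\varepsilon\ln^2n\,\big(\sqrt\tau\,\mathrm{TV}_Q(g)+\Omega_Q(g)+1\big).$$

*Proof* Let $a$ be the longer side of $Q$, let $\sigma=\max\{1,\tau^{-1/2}\}$, and let $j_0\ge0$ be least with $a2^{-j_0}\le\sigma$. For $j\le j_0$, divide both sides into $2^j$ nested, nearly equal intervals, and discard empty cells. The cells of level $j$ have sides $\asymp a2^{-j}$. Let $g_j$ be the function of cell averages. By (10),
$$|\langle\zeta,g_0\rangle|\le\varepsilon\tau\|g\|_{2,Q}^2+C_\varepsilon\ln n.$$

Let $U$ be a cell of level $j<j_0$ with longer side $b$. Joining pixels by L-shaped paths gives $\sum_U|g-g_j|\le b\,\mathrm{TV}_U(g)$. Thus $|g_{j+1}-g_j|\lesssim\mathrm{TV}_U(g)/b$ on $U$. Each child $U'$ of $U$ has $|\zeta(U')|\lesssim\sqrt\tau\,b\ln n$, because $b\gtrsim\sigma$. Summing over the cells and the $O(\ln n)$ levels yields
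$$|\langle\zeta,g_{j_0}-g_0\rangle|\lesssim\sqrt\tau\ln^2n\;\mathrm{TV}_Q(g).$$

If $\tau\ge1$, then $g_{j_0}=g$ and we are done. Otherwise both parts of (10) give $\sum_U|\zeta_p|\lesssim\ln n$ on each final cell. Hence $|\langle\zeta,g-g_{j_0}\rangle|$ is at most $C\ln n$ times the integral over $z$ of the number of final cells split by $S=\{g>z\}$.

Draw the boundary of $S$ in $Q$ as unit segments dual to the links where $\mathbf 1_S$ changes. A connected component with $m$ segments meets $\lesssim1+m/\sigma$ final cells. A component that reaches the border of $Q$ uses a change in one of the four outer rows and columns. Any other component contains a cycle, and so uses two changes in some row. There are therefore $\lesssim1+V_Q(S)$ components, and
$$\#\{\text{split cells}\}\lesssim\sqrt\tau\,\mathrm{TV}_Q(\mathbf 1_S)+V_Q(S)+1.$$
Integrate over the range of $g$, using the coarea formula and (2). $\square$

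We distinguish two regimes:

- **Dim light:** $\tau\le\ln^2n$. Put $K=k$.
- **Bright light:** $\tau>\ln^2n$ and $\|Av\|_2\ge h\|v\|_2$ for all $v$. Put $K=\nu$.

In both, put $B=\max\{1,\sqrt\tau\}\ln^2n$. If $\tau L\ge C_0\ln^4n$ with $C_0\ge1$, then
$$B/L\le\tau/\sqrt{C_0},\qquad \sqrt{\tau/L}\,\ln^2n\le\tau/\sqrt{C_0}. \tag{11}$$

**Lemma 7** (growth of the data term) *There are constants $C_0,C_1,c_1>0$ such that, in either regime, if $n\ge C_0$ and $\tau L\ge C_0\ln^4n$, every feasible $u$ satisfies*
$$F(u)-F(u^*)\ge c_1\tau r^2-C_1(BX+K\ln^4n), \tag{12}$$
$$F(u)-F(u^*)\ge-C_1N\min\{\tau,1\}\ln^2n. \tag{13}$$

*Proof* For $\mu_i>0$, apply $\ln(1+y)\le y-cy^2$ to $y=(Ae)_i/\mu_i\in[-1,P/h]$. For $\mu_i=0$, the $i$-th term of $F(u)-F(u^*)$ is $\tau(Ae)_i\ge\tau(Ae)_i^2/P$. With $w_i=f_i+\tau\mathbf 1[\mu_i=0]\ge h\tau+\xi_i$, we obtain
$$F(u)-F(u^*)\ge-\langle\zeta',e\rangle+c\sum_iw_i(Ae)_i^2. \tag{14}$$

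We claim that, for regular $\zeta$, for $G(z)=z$ or $G(z)=z^2$, and for $C_0$ large depending on $\varepsilon$,
$$|\langle\zeta,G(e)\rangle|\le C\varepsilon\tau r^2+C_\varepsilon(BX+K\ln^4n). \tag{15}$$
Use a Lipschitz cutoff to write $G=G_0+G_1$, where $G_0$ vanishes for $|z|\ge h$ and $G_1$ vanishes for $|z|\le h/2$.

In dim light, apply Lemma 6 to $G_0(e)$ on each $Q\in\mathcal Q$. By (7) and (8), the total is at most
$$C\varepsilon\tau r^2+C_\varepsilon\big(BZ+\sqrt{\tau/L}\,r^2\ln^2n+k\ln^2n\big).$$
The function $G_1(e)$ is an integral, with bounded density, of the indicators of $\{e>z\}$ and $\{e<-z\}$ over $z\in[h/2,P]$. These sets have at most $4r^2/h^2$ pixels. Lemma 5 on each $Q$, followed by (2) and (8), bounds this part by $C\varepsilon\tau r^2+C_\varepsilon(Z+k)\ln^2n$. Now (11) gives (15).

In bright light, apply Lemma 6 to $G_0(e)$ on the whole square. Since $\Omega\le\mathrm{TV}$, the first bound in (7) gives
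$$|\langle\zeta,G_0(e)\rangle|\le C\varepsilon\tau r^2+C_\varepsilon\big(BZ+B\sqrt\nu\,r+\ln^2n\big).$$
The term $C_\varepsilon B\sqrt\nu\,r$ is at most $\varepsilon\tau r^2+C'_\varepsilon\nu\ln^4n$. Also $|G_1(z)|\lesssim z^2$, and $|\zeta_p|\lesssim\tau/\sqrt{\ln n}$ by (10). With (11), this proves (15) again.

It remains to bound the quadratic term in (14). In bright light, $w_i\ge h\tau/2$, so this term is $\gtrsim\tau r^2$. In dim light, we use
$$(A|e|)_i\le|(Ae)_i|+2o_i,\qquad (A|e|)_i^2\ge\sum_pA_{ip}^2e_p^2.$$
By (A1), $\sum_iA_{ip}^2\gtrsim1$, and by (10), $w_i\lesssim\ln^2n$. Since $L\ge C_0\ln^2n$, Lemma 4 applies and gives
$$\sum_iw_i(Ae)_i^2\ge c\tau r^2+\tfrac12\langle\zeta'',e^2\rangle-C(Z+k)\ln^2n .$$
Taking $\varepsilon$ small and then $C_0$ large proves (12).

If $\tau\le1$, then $F(u^*)-F(u)\le\tau PN+\ln(P/h)\sum f_i\lesssim\tau N$. If $\tau\ge1$, minimize each term of $F$ separately and use $\ln y\le y-1$. This gives
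$$F(u^*)-F(u)\le\sum_{\mu_i>0}\frac{\xi_i^2}{\tau\mu_i}\lesssim N\ln^2n,$$
which proves (13). $\square$

**Theorem 1** *Assume (A1)–(A3) and either regime above. There are $c,C>0$, depending only on $P,h,\eta,\rho$, such that if $n\ge C$ and $\tau L\ge C\ln^4n$, the following statements hold with probability at least $1-1/N$.*

*(a) Suppose that $u^*$ takes two values and*
$$\frac{C}{\tau L\sqrt s}\le\beta\le\frac{c}{\big(n\min\{\tau^{1/2},\tau^{1/4}\}+\sqrt{\tau s}\big)\ln^2n}. \tag{16}$$
*Then every feasible $u$ with $E_\beta(u)\le E_\beta(u^*)$, and in particular every global minimizer of (1), satisfies*
$$\mathrm{MSE}(u)\le C\,\frac{K\ln^4n}{M}.$$

*(b) For any number of gray values, let $\beta=c/(B\sqrt s)$. Every feasible $u$ with $E_\beta(u)\le E_\beta(u^*)$ and $R(u)\le2R(u^*)$ satisfies*
$$\mathrm{MSE}(u)\le C\,\frac{(K+\nu/\tau)\ln^4n}{M}. \tag{17}$$
*If $Bs\ge C(K+\nu/\tau)\ln^4n$, one such $u$ is a local minimizer of (1).*

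*(c) For any number of gray values, every global minimizer of $R^2+(c/B)F$ over the box satisfies (17).*

*Proof* Write $\Delta\Phi=\Phi(u)-\Phi(u^*)$ and $\Delta F=F(u)-F(u^*)$. Suppose that some $\Lambda$ satisfies
$$\Lambda\,\Delta\Phi+\Delta F\le0,\qquad 2C_1B\le\Lambda\le c_2\tau L, \tag{18}$$
where $c_2$ is a small constant. Insert Lemma 2 and (12). The term $\Lambda X$ absorbs $C_1BX$, and $c_1\tau r^2$ absorbs $C\Lambda r^2/L$. Young's inequality for $\kappa\Lambda\sqrt\nu\,r$ then gives
$$BX+\tau r^2\lesssim K\ln^4n+\kappa\Lambda^2\nu/\tau. \tag{19}$$
If $\Lambda\asymp B$, the right side is $\lesssim(K+\nu/\tau)\ln^4n$, because $\nu\lesssim K$. Since $\mathrm{MSE}(u)=\tau r^2/M$, it suffices to verify (18), with $\Lambda\asymp B$ in (b) and (c). We choose $c$ small first and $C$ large afterwards.

For (c), take $\Lambda=4tB/c$. The first inequality in (18) follows from (3), and the upper bound on $\Lambda$ follows from (11).

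For (a) and (b), (3) implies that every feasible $u$ satisfies
$$E_\beta(u)-E_\beta(u^*)\ge\beta(\Lambda\,\Delta\Phi+\Delta F),\qquad \Lambda=\frac{4t}{\beta\big(2\sqrt{t\Phi(u)}+R(u^*)\big)}. \tag{20}$$
Moreover,
$$\frac{4t}{\beta(R(u)+R(u^*))}\le\Lambda\le\frac{4t}{\beta R(u^*)}.$$
In (b), these bounds give $\Lambda\asymp B/c$, and (18) follows.

In (a), the left side of (16) gives $\Lambda\le c_2\tau L$. By (13), $R(u)\le R(u^*)+C_1\beta N\min\{\tau,1\}\ln^2n$. Therefore
$$B/\Lambda\lesssim\beta B\sqrt s+\beta^2N\min\{\tau,\sqrt\tau\}\ln^4n\lesssim c+c^2 .$$
The last step uses the right side of (16) and, for $\tau\le1$, the bound $s\le2N/L\le2\tau N$. Thus (18) holds, and (19) applies with $\kappa=0$.

Finally, with $\beta$ as in (b), let $\hat u$ minimize $E_\beta$ over the compact set of feasible images with $R\le2R(u^*)$. By (12) and (19),
$$R(\hat u)-R(u^*)\le-\beta\,\Delta F\lesssim\frac{(K+\nu/\tau)\ln^4n}{B\sqrt s}.$$
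Under the additional condition in (b), this gives $R(\hat u)<2R(u^*)$. Since $F$ is continuous at $\hat u$, nearby images with $R>2R(u^*)$ have a larger objective. So $\hat u$ is a local minimizer of (1). $\square$

**Remark** For a block image, the interval (16) is nonempty and the exposure condition holds once $M\ge C'n\ln^4n$, with $C'$ depending on the image. For the images made of convex bodies in Sect. 2, part (c) gives the error $O(\ln^5n/M)$ in bright light under (A1)–(A3), once $\tau\ge C\ln^4n$. The weight in (c) does not depend on $k,\nu,s$ or $L$. For $\tau\ge1$, the term $\nu/\tau$ in (17) is absorbed by $K$.

## 5 Lower Bounds

We now compare Theorem 1 with convex regularizers and with arbitrary estimators, and then examine its restrictions. Throughout, $A=I$.

### 5.1 Convex Regularizers

For $b\in\{0,1\}^n$, define a diagonal band $u^b$ with a jittered edge. Pixel $(x,y)$ has value $P$ if $(x-y)\bmod n\in\{1,\dots,\lfloor n/2\rfloor\}$, or if $x=y$ and $b_y=1$. All other pixels have value $P/4$.

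Every line has two runs. For large $n$ we have $s=4n$, $L\ge n/3$ and $\nu\le13$, and (A3) holds with $\eta=1/4$. For $\tau>\ln^2n$, the interval (16) is nonempty and independent of $b$. Theorem 1(a) therefore gives $\mathrm{MSE}\lesssim\ln^4n/M$ for every $b$.

No convex regularizer comes close to this. Barriers of a similar kind are known in high-dimensional regression [15, 16].

**Theorem 2** *There are $c,C>0$, depending only on $P$, such that the following holds for $n,\tau\ge C$. Let $J:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be convex. It may depend on $n$, $\tau$ and the family $\{u^b\}$, but not on the data. For each $f$, let $\hat u(f)$ minimize $J+F$ over the box, with a finite value. Then for some $u^*=u^b$,*
$$\mathbb P\big(\mathrm{MSE}(\hat u)\ge c\sqrt N/M\big)\ge1/3 .$$

*Proof* Let $v=\hat u(f)$ and $v'=\hat u(f')$. Convexity of $J$ and optimality of $v$ give
$$\langle\tau\mathbf 1-f/v,\,v'-v\rangle+J(v')-J(v)\ge0,$$
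where a quotient with zero numerator is zero. Adding the symmetric inequality yields
$$\sum_pT_p\ge0,\qquad T_p=\Big(\frac{f_p}{v_p}-\frac{f'_p}{v'_p}\Big)(v_p-v'_p). \tag{21}$$
If $f_p=f'_p$, then $T_p\le0$.

Let $\alpha_0$ be the Poisson law of mean $\tau P/4$, conditioned to exceed its mean by an amount in $[\sqrt\tau,2\sqrt\tau]$. Let $\alpha_1$ be the Poisson law of mean $\tau P$, conditioned to fall below its mean by such an amount. By the central limit theorem, both conditioning events have probability at least some $\pi_0>0$.

Draw $b$ uniformly. The law of $(b_y,f_{(y,y)})$ is then a mixture that gives weight $\pi_0$ to $\frac12(\delta_0\otimes\alpha_0+\delta_1\otimes\alpha_1)$. Couple two copies of $(b,f)$ as follows. Off the diagonal, their counts agree. Each diagonal pixel is independently *flipped* with probability $\pi_0$. At a flipped pixel, a fair coin assigns $\delta_0\otimes\alpha_0$ to one copy and $\delta_1\otimes\alpha_1$ to the other. At an unflipped pixel, the copies share a draw from the rest of the mixture. Each copy has the correct law.

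Consider a flipped pixel. If both estimates are exact there, then $T_p\le-c\sqrt\tau$. Near these values, $T_p$ is $C\tau$-Lipschitz in $(v_p,v'_p)$. Also $T_p\le f_p+f'_p\le C\tau$ always. In terms of the errors $e,e'$ of the two copies, we get
$$T_p\le-c\sqrt\tau+C\tau(|e_p|+|e'_p|).$$
With probability at least $2/3$, at least $\pi_0n/2$ pixels are flipped. Then (21) and Cauchy–Schwarz give $\|e\|_2+\|e'\|_2\gtrsim\sqrt{n/\tau}$. The copies have the same law, so $\|e\|_2^2\gtrsim n/\tau$ with probability at least $1/3$. This holds on average over $b$, and hence for some $b$. $\square$

### 5.2 Arbitrary Estimators

The factor $K/M$ cannot be improved in general. Let $4m$ divide $n$, with $m\ge4$ and $\tau m\ge4$. Divide the grid into $H=(n/4m)^2$ square tiles. In the middle of each, place a square of side $2m$ and value $P$ on the background $P/4$. Encode one bit per tile in either of two ways.

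- For $\tau\le1$, extend one side of the square by one pixel along its first $m$ or its first $m+\lceil1/\tau\rceil$ rows. These images take two values.
- For any $\tau$, give the square the value $P$ or $P-P/(8m\sqrt\tau)$.

Both families satisfy (A1)–(A3), with $L\ge m$ and $\nu\lesssim k\lesssim H$. Changing one bit changes the image by $\asymp1/\tau$ in squared norm, and the law of the data by $O(1)$ in Kullback–Leibler divergence. Assouad's lemma [17, Theorem 2.12] says that, when neighboring hypotheses in a hypercube have bounded divergence, every estimator misses a fixed fraction of the bits in expectation under some hypothesis. Thus every estimator has $\mathrm{MSE}\gtrsim H/M\gtrsim K/M$, with probability bounded below, on some image in each family.

### 5.3 Contrast and Gray Values

For a block image, put
$$\theta=\lim_{n\to\infty}\frac{\|Du^*\|_2^2}{P\|Du^*\|_1},\qquad R_\infty=\lim_{n\to\infty}\frac{R(u^*)}{\sqrt n}.$$
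We regard $R_\infty$ as a function of the distinct gray values. For each ordering of $g$ values, it is a linear form divided by the square root of a quadratic form of rank $g-1$. For $g\ge3$ it is therefore analytic and nonconstant, so $\nabla R_\infty\ne0$ for almost all gray values.

**Theorem 3** *Let $A=I$ and $\tau=1$, and let $u^*$ be a block image with gray values in $(0,P)$. Suppose that either (i) $\theta<1/2$, or (ii) $\theta>1/2$ and $\nabla R_\infty\neq0$. Then there is $c>0$ such that, with probability tending to one, every global minimizer of (1), for every $\beta>0$, has $\mathrm{MSE}\ge c/\sqrt N$.*

*Proof* Constants may now depend on the image. Suppose that a global minimizer $\hat u$ has $r^2\le\varepsilon n$, where $\varepsilon$ is small.

(i) Put $a=\|D\hat u\|_1$ and $b=\|D\hat u\|_2^2$. We have $a\ge\|Du^*\|_1-\sqrt{8s}\,r$ and $\sqrt b\le\|Du^*\|_2+\sqrt8\,r$. Hence $a\gtrsim n$, and $a/(2b)\ge(1+c_0)/P$ for some $c_0>0$.

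Fix $q\ge2$ such that $P/q^2$ is below half the smallest gray value, and fix a large multiple $m$ of $q$. With probability tending to one, a positive fraction of the disjoint $m\times m$ patches record no photon. Only $O(n)$ patches meet a jump. So on one photon-free patch, $u^*$ is constant and $e=o(1)$.

Replace $\hat u$ on this patch by $P$ at one corresponding pixel of each $q\times q$ subsquare, and by $0$ elsewhere. This lowers $F$. It changes $a$ and $b$ by
$$\delta a=4Pm^2/q^2+O(m),\qquad \delta b=4P^2m^2/q^2+O(m).$$
The ratio decreases exactly when $\delta a\,(1+\delta a/(2a))<a\,\delta b/(2b)$. This holds for $m$ large and then $n$ large, a contradiction.

(ii) With probability tending to one, $\gtrsim N$ pixels record no photon. Setting $\hat u$ to zero on them lowers $F$ by $\gtrsim N$. Since $0\le R\le\sqrt{2N}$ for all images, minimality forces $\beta\lesssim1/n$.

Next, $\Phi(\hat u)\le\|Du^*\|_1+4\|e\|_1\lesssim n^{3/2}$. So in (20) we have $n^{-3/4}\lesssim\beta\Lambda\lesssim n^{-1/2}$, whereas $\beta B\lesssim n^{-1}\ln^2n$. Lemma 2 and (12) give
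$$E_\beta(\hat u)-E_\beta(u^*)\ge-C\sqrt\varepsilon-o(1).$$

Choose a gray value for which the partial derivative of $R_\infty$ is nonzero. Let $v$ be $u^*$ with this value moved by $\delta/\sqrt n$ in the descent direction. Then $R(v)-R(u^*)\le-c\delta+o(1)$. Taylor's formula and (10) give $F(v)-F(u^*)\lesssim\delta\sqrt{n\ln n}+\delta^2n$. Thus
$$E_\beta(v)-E_\beta(u^*)\le-c\delta+C\delta^2+o(1).$$
Choosing $\delta$ small and then $\varepsilon$ small contradicts minimality. $\square$

In case (ii), Theorem 1 provides a local minimizer of (1), and global minimizers of the squared model, with error $O(\ln^4N/N)$. For these images, global minimization of the unsquared ratio loses a polynomial factor.

## 6 Conclusion

For high-contrast two-valued images, under the conditions of Theorem 1, global minimizers of the box-constrained $L_1/L_2$ model attain the rate $K/M$ up to logarithms. In bright light, no convex regularizer fixed in advance matches this rate in the worst case. For more gray values and at least unit exposure, the rate persists if the ratio is squared or constrained.

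These results concern images with a sufficiently low objective value. We do not prove that the algorithm of [5] finds one. Undersampled Fourier data, singular blurs in bright light, and the best power of the logarithm are also left open.
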